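# Sparse Recovery by Interior-Point $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge, Jiang and Ye proposed a potential reduction algorithm for $L_p$ minimization, $0<p<1$, and proved that it reaches an approximate KKT point. In their experiments it also recovered sparse signals more often than $L_1$ minimization. We prove a global recovery guarantee for this algorithm. It holds for the split formulation used in those experiments, a large and nearly constant starting point, and a large potential parameter. Under a condition of restricted isometry type, an iterate comes within any prescribed distance of the signal after $O(\sqrt n)$ steps times a logarithm, and the guarantee is stable under noise. For Gaussian matrices with at most $n/3$ rows and any fixed $p$, $O(k\log(n/k))$ measurements suffice for all $k$-sparse signals. For a fixed signal whose magnitudes are sufficiently spread out, and a suitable $p$, $(1+\alpha)k$ measurements suffice for any fixed $\alpha>0$. On the same signal, $L_1$ minimization needs about $2k\log(n/k)$ when $k/n$ is small.

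**Keywords** nonconvex programming · interior-point method · affine scaling · sparse recovery

**MSC2010 Classification Code:** 90C26, 90C51, 94A12

## 1 Introduction

We study the problem

$$\begin{array}{ll}\text{Minimize} & \sum_{j=1}^n |z_j|^p\\ \text{Subject to} & Mz=b,\end{array}\tag{1}$$

through its split form

$$\begin{array}{ll}\text{Minimize} & f(x):=\sum_{i=1}^{2n} x_i^p\\ \text{Subject to} & Ax=b,\ x\ge 0,\qquad A=[M,-M].\end{array}\tag{2}$$

Here $M\in R^{m\times n}$ has rank $m$, $0<p<1$, and $b$ consists of measurements of a sparse signal $z^*$.

Under suitable conditions on $M$, the global minimizer of (1) is $z^*$ [4, 13]. This does not say how to find it. Ge, Jiang and Ye [14] showed that $L_p$ minimization is strongly NP-hard and that every basic feasible solution is a local minimizer. They proposed a potential reduction algorithm, in the hope that a path through the interior would avoid the dense vertices. They proved that it finds an $\epsilon$-KKT point in $O(\frac n\epsilon\log\frac1\epsilon)$ iterations, and they reported that on (2) it recovers $z^*$ more often than $L_1$ minimization. Since every vertex is a KKT point, the theorem does not explain the experiment. Later analyses of interior-point methods for such objectives also concern stationarity [3, 11, 15].

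More is known about other algorithms. The affine scaling method of [18] has a local theory. For reweighted least squares, the recovery guarantee of [6] is global for $p=1$ and local for $p<1$. Global guarantees exist when the nonconvexity of the penalty is limited in terms of the initial error [5], and for thresholding with a prescribed continuation schedule [16]. Message passing with $L_p$ thresholds is analyzed for random signals in [21]. It is also known that reweighting can improve on $L_1$ for certain amplitude distributions [17], and that decaying magnitudes help greedy methods [7, 12]. Specially designed matrices and a known prior allow about $k$ measurements [9]. We know of no earlier global recovery theorem for interior-point descent on the $L_p$ objective.

In this paper we prove one, for the iteration of [14] with its own step length. We use a large, nearly constant starting point and a large potential parameter. The iteration needs no $L_1$ warm start, no smoothing schedule and no knowledge of the sparsity. For Gaussian $M$ with $m\le n/3$, the theorem has two consequences.

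- For every fixed $p$, $O(k\log(n/k))$ measurements suffice for all $k$-sparse signals at once.
- Suppose that a fixed signal has at most $c(\alpha)k/\log^2(n/k)$ magnitudes in any interval $(\lambda,2\lambda]$. Then, for a suitable $p$, $(1+\alpha)k$ measurements suffice.

On signals of the second kind, the algorithm beats $L_1$ minimization by an unbounded factor. It also comes arbitrarily close to the $k$ measurements that would be needed if the support were known.

### 1.1 Notation and Preliminaries

Norms are Euclidean, logarithms are natural, and $e$ is the all-ones vector. Products, quotients, powers and inequalities of vectors are entrywise. We call $j$ and $n+j$ the *twins* of column $j$, and we put $[x]_j=x_j-x_{n+j}$. Thus $Ax=M[x]$ and $Ae=0$.

The algorithm of [14] reduces the potential $\rho\log f(x)-\sum_i\log x_i$. Let $P_x$ be the orthogonal projection onto the null space of $A\,\mathrm{Diag}(x)$, and let

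$$g(x)=-P_x\Big(\frac{p\rho}{f(x)}\,x^p-e\Big).$$

The algorithm stops if $\|g(x)\|\le1$. Otherwise it moves to

$$x^+=x\Big(e+\beta\frac{g(x)}{\|g(x)\|}\Big).\tag{3}$$

The choice in [14] is $\beta=1/2$, and we allow any $\beta\in(0,1/2]$. We also allow $\rho=\infty$, which means affine scaling with $g(x)=-P_xx^p$ and no stopping test.

The feasible set of (2) is unbounded, so it has no analytic center. We take any solution $z^0$ of $Mz=b$, with positive and negative parts $z^0_\pm$, and start from

$$x^0=Re+(z^0_+,z^0_-)\tag{4}$$

for a large $R$. We write $z^t=[x^t]$.

Let $\Lambda,\kappa\ge1$. We call $M$ *$(S,r,\Lambda,\kappa)$-conditioned* if, for every set of columns $T\supseteq S$ with $|T\setminus S|\le r$,

$$\|z_T\|^2\le\Lambda\|z_{T^c}\|^2\quad\text{for all } z \text{ in the null space of } M,\tag{5}$$

$$\|s_T\|^2\le\frac{\kappa}{\Lambda}\|s_{T^c}\|^2\quad\text{for all } s \text{ in the row space of } M.\tag{6}$$

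In our applications $\Lambda$ is of order $n/m$ and $\kappa$ is a constant.

For a signal $z^*\ne0$ with support $S$ of size $k$, define

$$\psi(\tau)=\min\{\tau,\tau^{p-1}\},\qquad k_p=\sup_{\lambda>0}\sum_{j\in S}\psi\big(|z_j^*|/\lambda\big).$$

Then $1\le k_p\le k$. The number $k_p$ is a soft count of the entries that have comparable magnitude.

Section 2 states the main theorem. Section 3 collects estimates at a single iterate, and Section 4 follows the iterates and proves the theorem. Section 5 treats Gaussian matrices and the comparison with $L_1$.

## 2 Recovery

We first describe the idea, for infinitesimal steps and exact measurements. Let $\varepsilon$ be a reference value that shrinks as a coordinate would if the constraints exerted no force on it. Let $x^*=(z^*_+,z^*_-)$. Since $Ae=0$, the moving point $x^*+\varepsilon e$ is always feasible.

We measure the distance from $x$ to this point by the Bregman divergence of the logarithmic barrier. Such divergences are standard Lyapunov functions for convex problems [1]. Here, in suitable time units, a coordinate outside the support contributes

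$$-(1-u)(u^{-p}-1)\le0,\qquad u=\varepsilon/x_i,$$

to the derivative. The sign is favorable however large $x_i$ is, in spite of the concavity of $f$. A coordinate in the support contributes substantially only while $|z_j^*|$ is comparable to $\Lambda\varepsilon$, which is why $k_p$ appears.

Some wrong coordinates may still become large. As in Zhang's analysis of orthogonal matching pursuit [20], we allow this and bound their number.

**Theorem 1** *For every $p_0\in(0,1)$ and $\kappa\ge1$ there is a constant $C$ with the following property. Let $p\in[p_0,1)$ and $\beta\in(0,1/2]$. Let $z^*\neq0$ have support $S$ of size $k$, and let $b=M(z^*+\zeta)$. Suppose that $M$ is $(S,r,\Lambda,\kappa)$-conditioned and that some number $K$ satisfies*

$$K\ge\min\Big\{\frac{k}{1-p},\ \Lambda^{2(1-p)}k_p\Big\},\qquad r\ge CK,\qquad n\ge C\Lambda K.\tag{7}$$

*Choose $R$, $\delta>0$ and $\rho$ with*

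$$R\ge\sqrt n\,(\|z^0\|+\|\zeta\|),\qquad \sqrt\Lambda\,\|\zeta\|\le\delta\le R,\qquad \frac{8n}{p}\Big(\frac{nR}{\delta}\Big)^p\le\rho\le\infty .\tag{8}$$

*Then the algorithm (3), started from (4), produces an iterate with*

$$\|z^t-z^*\|\le C\delta,\qquad t\le\Big\lceil\frac{4\sqrt n}{\beta}\log\frac{nR}{\delta}\Big\rceil ,$$

*and it does not stop earlier. If $\zeta=0$ and $\rho=\infty$, then for all $t$,*

$$\|z^t-z^*\|\le nR\,\exp\Big(-\frac{\beta t}{4\sqrt n}\Big).$$

The vector $\zeta$ represents noise. Suppose that $\zeta=0$ and that $C\delta$ is less than half the smallest nonzero magnitude of $z^*$. Then the $k$ largest entries of $z^t$ identify $S$. The matrix $M_S$ is injective by (5), so one linear solve gives $z^*$ exactly.

*Example 1* Suppose that $MM^T=(n/m)I$, that $n\ge4m$, and that $\frac12\|z\|^2\le\|Mz\|^2\le\frac32\|z\|^2$ for all $z$ with at most $k+r$ nonzero entries. Let $|T|\le k+r$.

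A null vector satisfies $\frac12\|z_T\|^2\le\|M_{T^c}z_{T^c}\|^2\le\frac nm\|z_{T^c}\|^2$. A vector $s=M^T\lambda$ satisfies $\|s_T\|^2\le\frac32\|\lambda\|^2$ and $\|s_{T^c}\|^2\ge(\frac nm-\frac32)\|\lambda\|^2$. So $M$ is conditioned with $\Lambda=2n/m$ and $\kappa=5$ for every $S$ with $|S|\le k$. Since also $m\ge r$, Theorem 1 applies to all $k$-sparse signals once $r$ is a sufficiently large multiple of $k$, depending only on $p$.

## 3 The Estimates at One Iterate

In Sections 3 and 4, the notation $X\lesssim Y$ and $O(\cdot)$ hides constants that depend only on $p_0$ and $\kappa$. They do not depend on $C$, which is chosen last.

To each iterate $x$ we attach a scale $\varepsilon>0$, starting with $\varepsilon_0=R$. Put

$$w=\frac x\varepsilon,\quad u=\frac1w,\quad y=\frac{x^*}\varepsilon,\quad \xi=e+y,\quad h=\xi-w,\quad \nu=\frac{\|\zeta\|}\varepsilon,$$

$$\vartheta=\frac{f(x)}{p\rho\,\varepsilon^p},\qquad\omega=1-\vartheta,\qquad v=P_x(w^p-\vartheta e),\qquad a=\frac\beta{\|v\|}.$$

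For finite $\rho$ we have $g(x)=-v/\vartheta$. In all cases the step (3), together with our definition of the next scale, reads

$$x^+=x(e-av),\qquad\varepsilon^+=\varepsilon(1-a\omega).$$

By the definition of $P_x$, we have $A(wv)=0$ and

$$v=w^p-\vartheta e-w\gamma,\qquad \gamma=(s,-s),$$

for some $s$ in the row space of $M$. Also, $[h]+\zeta/\varepsilon$ lies in the null space of $M$.

Define

$$\pi=\omega(e-1/\xi),\qquad q=v-\omega/\xi=v-\omega e+\pi,\qquad V=w^p-e+\pi .$$

If $\vartheta\le1/2$, then $0\le\pi_i\le\min\{1,y_i\}$. Direct substitution gives

$$q=V-w\gamma,\qquad wq=wv-\omega e+\omega h/\xi.\tag{9}$$

We use four scalar functions. For $u>0$ and $w=1/u$, let

$$\varphi(u)=u^{1-p}-u,\qquad d(u)=(1-u)(u^{-p}-1)=\frac{(1-u)\varphi(u)}{u},$$

$$B_1(u)=u-1-\log u,\qquad B_2(w)=\frac{w^p-1}p-\log w .$$

The functions $d$, $B_1$ and $B_2$ are nonnegative. Concavity of $u^p$ and $u^{1-p}$ gives

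$$p\min\{u,1\}^{1-p}\,|1-u|\le|\varphi(u)|\le|1-u|.\tag{10}$$

We also have

$$(1-w)^2\lesssim d(u)\ \text{ if } w\le8,\qquad w^p\lesssim d(u)\ \text{ if } w\ge2,\qquad d(u)\lesssim B_1(u)+B_2(w)\lesssim d(u).\tag{11}$$

The first two bounds follow from (10) and the definition of $d$. For the last, note that $B_1(u)+B_2(w)=u-1+(u^{-p}-1)/p$. Both this and $d(u)$ have order $u^{-p}$ on $(0,\frac12]$, order $(1-u)^2$ on $[\frac12,2]$, and order $u$ on $[2,\infty)$.

Let $U_j=u_j+u_{n+j}$, and define the sets

$$I=\{i:y_i>\Lambda\},\qquad \mathcal O=\{i\notin I:w_i>8\},$$

$$F=\{j\notin S:\ U_j>5\text{ or a twin of }j\text{ lies in }\mathcal O\},\qquad T=S\cup F.$$

Both twins of a column outside $T$ have $y_i=0$ and $1/5\le w_i\le8$. Finally, let

$$D=\sum_{i\notin I}d(u_i),\qquad H=\Lambda\sum_j(U_j-4)_+^2,\qquad \sigma=\Lambda\sum_{j\in S}\psi\Big(\frac{|z_j^*|}{\Lambda\varepsilon}\Big)+\nu^2,$$

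$$Z=D+H+\sigma,\qquad Q=\|q\|^2,\qquad L=\sum_iB_1(\xi_iu_i),\qquad G=\sum_{i\notin I}B_2(w_i).$$

A coordinate $i\notin I$ contributes exactly $y_i$ to $\sigma$, and $y_i\le\Lambda$. Since $u_i\le5+(U_j-4)_+^2$ for the twins of column $j$, we get

$$\sum_{i\notin I}y_i(1+u_i)\lesssim H+\sigma.\tag{12}$$

We call an iterate *admissible* if $|F|\le r/2$ and $U_j\ge1/2$ for all $j$. In that case every column has a twin with $w_i\le4$.

**Lemma 1** *At an admissible iterate:*

(i) $\|h\|^2\lesssim\Lambda(D+\sigma)$.

(ii) *The quantity $N:=\Lambda\sum_{i\in I}(u_i^{1-p}+u_i)^2$ satisfies $N\lesssim\theta D+H+\sigma/\theta$ for every $\theta\in(0,1]$.*

(iii) $L+G\lesssim Z$ *and* $D\lesssim L+G+\sigma$.

*Proof* (i) By (11), $\|[h]_{T^c}\|^2\lesssim D$. Applying (5) to $[h]+\zeta/\varepsilon$ gives $\|[h]\|^2\lesssim\Lambda(D+\sigma)$. It remains to pass from $[h]$ to $h$. Consider a column $j$ with twins $i$ and $i'$.

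Suppose first that one twin, say $i$, has $y_i=0$ and $w_i\le4$. Then $h_i^2\lesssim d(u_i)$ and $|h_{i'}|\le|h_i|+|[h]_j|$.

Otherwise we may label the twins so that $w_i\le4$, $y_{i'}=0$ and $w_{i'}>4$. Then $h_i\ge-3>h_{i'}$, so both $|h_i|$ and $|h_{i'}|$ are at most $|[h]_j|+3$. Moreover $1\lesssim d(u_{i'})$. Summing over the columns proves (i).

(ii) For $i\in I$ in column $j$,

$$(u_i^{1-p}+u_i)^2\lesssim\min\{u_i,1\}^{2-2p}+(U_j-4)_+^2.$$

Put $\tau=y_i/\Lambda>1$. If $w_i\ge\xi_i/2$, the first term on the right is $O(\tau^{p-1})=O(\psi(\tau))$. If $w_i<\xi_i/2$, then $h_i>\Lambda\tau/2$, and the first term is at most

$$1\le\theta\tau^2+\tau^{p-1}/\theta\le4\theta h_i^2/\Lambda^2+\psi(\tau)/\theta .$$

Multiply by $\Lambda$, sum over $I$, and use (i).

(iii) We have $B_1(\xi_iu_i)=B_1(u_i)+y_iu_i-\log\xi_i$ and $0\le\log\xi_i\le y_i$. With (11) and (12), this gives $D\lesssim L+G+\sigma$. It also bounds the contribution of all $i\notin I$ to $L+G$ by $O(Z)$.

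For $i\in I$ we use

$$B_1(\xi_iu_i)\le|\xi_iu_i-1|+|1-w_i/\xi_i|=|h_i|(u_i+1/\xi_i).$$

Since $\Lambda\sum_{i\in I}\xi_i^{-2}\le\sigma$, the Cauchy–Schwarz inequality with (i) and (ii) bounds the sum of these terms by $O(Z)$. ∎

The next lemma concerns the search direction.

**Lemma 2** *At an admissible iterate with $\vartheta\le1/2$:*

(i) $\|\gamma\|^2\lesssim Q+Z$, *and* $\|s_{T\cup J}\|^2\lesssim(Q+Z)/\Lambda$ *for every set $J$ of at most $r/2$ columns.*

(ii) $|\gamma^Th|\lesssim\sqrt{(Q+Z)\sigma}$.

(iii) $\sum_{i\notin I}q_iV_i\ge\frac34Q-O(Z)$ *and* $Q\lesssim Z+\Lambda|\mathcal O|$.

(iv) $\sum_ih_iu_iV_i\le-\frac12D+O(H+\sigma)$ *and* $\sum_i|h_iu_iq_i|\lesssim Q+Z$.

*Proof* (i) On the twins of a column outside $T$, equation (9) gives $\gamma_i=\varphi(u_i)-u_iq_i$, with $1/8\le u_i\le5$. Hence $\|s_{T^c}\|^2\lesssim Q+D$. Now apply (6) to $T\cup J$.

(ii) We have $\gamma^Th=s^T[h]=-s^T\zeta/\varepsilon$, and $\nu^2\le\sigma$.

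(iii) We first show that

$$\|wq\|^2\lesssim\Lambda(Q+Z).\tag{13}$$

By (9), $[wq]=[wv]+\omega[h/\xi]$. It follows that $\|[wv]_{T^c}\|^2\lesssim Q+D$. The vector $[wv]$ lies in the null space of $M$, so (5) and Lemma 1(i) give $\|[wq]\|^2\lesssim\Lambda(Q+Z)$. Every column has a twin with $|w_iq_i|\le4|q_i|$, and (13) follows.

By (9), $Q=q^TV-\gamma^T(wq)$. Since $\gamma^T(wv)=\gamma^Te=0$,

$$\gamma^T(wq)=\omega\,\gamma^Th+\omega\sum_{i:\,y_i>0}\gamma_ih_i\Big(\frac1{\xi_i}-1\Big).$$

By (i), (ii) and Lemma 1(i), this is $O(\sqrt{(Q+Z)Z})$ in absolute value.

Next, $q_iV_i=(w_iq_i)(u_iV_i)$ and $|u_iV_i|\le u_i^{1-p}+u_i$. So (13) and Lemma 1(ii) give the same bound for $\sum_{i\in I}|q_iV_i|$. Therefore

$$\Big|Q-\sum_{i\notin I}q_iV_i\Big|\lesssim\sqrt{(Q+Z)Z},\tag{14}$$

which proves the first claim.

For the second claim, consider $i\notin I$. If $i\notin\mathcal O$, then $V_i^2\lesssim d(u_i)+y_i$. If $i\in\mathcal O$, then $|u_iV_i|\le2$. Thus

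$$\sum_{i\notin I}q_iV_i\lesssim\sqrt{QZ}+\sqrt{\Lambda(Q+Z)|\mathcal O|},$$

and (14) gives $Q\lesssim Z+\Lambda|\mathcal O|$.

(iv) Expanding $h_iu_i=u_i-1+y_iu_i$ gives the identity

$$h_iu_iV_i=-d(u_i)+y_i\big(u_i^{1-p}-\vartheta u_i-\omega/\xi_i\big).\tag{15}$$

By (12), the sum of (15) over $i\notin I$ is at most $-D+O(H+\sigma)$, and the sum of the absolute values is $O(Z)$. Also

$$\sum_{i\in I}|h_iu_iV_i|\lesssim\sqrt{(D+\sigma)N}.$$

The left side is therefore at most $\frac14(D+\sigma)+O(N)$. By Lemma 1(ii), with a small constant $\theta$, this is at most $\frac12D+O(H+\sigma)$. The first claim follows.

On the twins of columns in $T$, we have $|h_iu_iq_i|\le|h_iu_iV_i|+|h_i\gamma_i|$. The last terms sum to $O(Q+Z)$ by (i) and Lemma 1(i). On all other coordinates, $|h_iu_iq_i|\lesssim\sqrt{d(u_i)}\,|q_i|$. This proves the second claim. ∎

## 4 The Interior-Point Iterations

Let $\eta\le1/100$ be a small constant, to be fixed in the next proof. We call an iterate *regular* if it is admissible and

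$$\vartheta\le\tfrac12,\qquad a\big(\sqrt Q+\sqrt\Lambda\big)\le\eta.$$

At a regular iterate, $|av_i|\le a(|q_i|+1)\le\eta$ for every $i$, and $\varepsilon/2\le\varepsilon^+<\varepsilon$. In particular, the set $I$ can only grow.

**Lemma 3** *There are constants $\eta,c_0\in(0,1)$ and $K_1,K_2\ge1$, depending only on $p_0$ and $\kappa$, with the following property. Put $E=G+K_1L+K_2H$. A step from a regular iterate gives $U_j^+\ge1/2$ for all $j$, and*

$$E^+\le E-c_0a(E+Q+Z)+O(a\sigma).\tag{16}$$

*Proof* Until $\eta$ is fixed, the hidden constants do not depend on it. We treat $L$, $G$ and $H$ in turn.

*The change in $L$.* The step multiplies $\xi_iu_i=(x_i^*+\varepsilon)/x_i$ by

$$\frac{1-a\omega/\xi_i}{1-av_i}=1+\tau_i,\qquad\tau_i=\frac{aq_i}{1-av_i}.$$

Since $|\tau_i|\le1/2$, the $i$th term of $L$ grows by at most

$$(\xi_iu_i-1)\tau_i+\tau_i^2\le a\,h_iu_iq_i+2a\eta\,|h_iu_iq_i|+4a^2q_i^2 .$$

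By (9), $\sum_ih_iu_iq_i=\sum_ih_iu_iV_i-\gamma^Th$. Parts (ii) and (iv) of Lemma 2 now give

$$L^+-L\le a\Big(-\tfrac12D+O(H+\sigma/\eta)+O\big(\eta(Q+Z)\big)\Big).\tag{17}$$

*The change in $G$.* Here $w_i^+=w_i(1-a'(q_i-\pi_i))$, where $a'=a/(1-a\omega)\in[a,2a]$. For $|\tau|\le1/2$, concavity of $w^p$ gives

$$B_2(w(1-\tau))-B_2(w)\le-(w^p-1)\tau+\tau^2.$$

Furthermore,

$$(w_i^p-1)(q_i-\pi_i)=q_iV_i-\pi_iq_i-\pi_i(w_i^p-1).$$

With sums taken over $i\notin I$, we have

$$\sum\pi_i^2\le\sigma,\qquad\sum\pi_i|q_i|\le\tfrac14Q+\sigma,\qquad\sum\pi_i(w_i^p-1)\lesssim\sigma+D,$$

where the last bound uses (11). A coordinate that enters $I$ removes a nonnegative term from $G$. So Lemma 2(iii) gives

$$G^+-G\le a\Big(-\tfrac12Q+O(Z)+O(\eta Q)\Big).\tag{18}$$

*The change in $H$.* We have $u_i^+=u_i(1-a\omega)/(1-av_i)$ and $u_iv_i=u_i^{1-p}-\vartheta u_i-\gamma_i$. The multipliers of the two twins cancel, and so

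$$U_j^+=(1-a\omega)\Big((1-a\vartheta)U_j+a\big(u_j^{1-p}+u_{n+j}^{1-p}\big)+\sum_{i\in\{j,n+j\}}\frac{u_i(av_i)^2}{1-av_i}\Big).$$

The right side is at least $(1-a\omega)((1-a\vartheta)U_j+aU_j^{1-p})$. This expression increases with $U_j$. It is at least $1/2$ at $U_j=1/2$, provided that $a\le(2^p-1)/2$. Hence $U_j^+\ge1/2$ when $\eta$ is small.

For an upper bound, put $\mu_j=(|av_j|+|av_{n+j}|)\,|s_j|$. Since $|u_iv_i|\le1+2u_i+|\gamma_i|$, we get $U_j^+\le\Xi(U_j)+2a\mu_j$, where

$$\Xi(U)=(1-a\omega)\big((1-a\vartheta)U+a2^pU^{1-p}\big)+4a\eta(1+U).$$

The function $\Xi$ is increasing. Let $c_1=(1-2^{-p_0})/2$. For small $\eta$, we have $\Xi(U)\le(1-c_1a)U$ whenever $U\ge4$. Therefore

$$(U_j^+-4)_+\le(1-c_1a)(U_j-4)_++2a\mu_j .$$

By convexity, the square of the right side is at most $(1-c_1a)(U_j-4)_+^2+4a\mu_j^2/c_1$. Lemma 2(i) gives

$$\sum_j\mu_j^2\lesssim a^2Q\max_js_j^2+a^2\|\gamma\|^2\lesssim\eta^2(Q+Z)/\Lambda.$$

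Thus

$$H^+-H\le a\Big(-c_1H+O\big(\eta^2(Q+Z)\big)\Big).\tag{19}$$

*Combining the bounds.* Choose $K_1$ so that the $D$ term of (17) dominates the $O(D)$ term of (18). Next choose $K_2$ so that (19) dominates the $O(H)$ terms. Then fix $\eta$ small enough. Adding (17), (18) and (19) with these weights gives

$$E^+-E\le-\tfrac a4(Q+D+H)+O(a\sigma).$$

Since $E\lesssim Z$ by Lemma 1(iii), this implies (16). ∎

It remains to show that few coordinates enter $\mathcal O$. The bound on $E$ alone would lose a factor of $\Lambda$. We regain that factor from (6), which limits the force that the constraints can exert on a small set of coordinates.

**Lemma 4** *Assume (7) and (8), with $C\ge2$. Suppose that $x^0,\dots,x^{t-1}$ are regular and that $\nu_t^2\le4\Lambda K$. Then $E_t\lesssim\Lambda K$, and every set $J\subseteq\mathcal O_t$ with $|J|\le r/2$ satisfies $|J|\lesssim K$.*

*Proof* Apply (5), with $T=S$, to the null vector $z^*+\zeta-z^0$. This gives

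$$\|z^*\|\le\sqrt{1+\Lambda}\,\|\zeta-z^0\|\le R.$$

So at the start $\|y\|\le1$, $w\ge e$ and $\|w-e\|\le1$. It follows that $1\le U_j\le2$, that $I$, $\mathcal O$ and $F$ are empty, and that $E_0\lesssim1$.

Since $k_p\le K$ and $\nu$ increases, we have $\sigma_l\le5\Lambda K$ for all $l\le t$. Now (16) gives $E_t\lesssim\Lambda K$.

For the second claim, define

$$\chi(u)=\int_u^1\varphi(\tau)\,d\tau .$$

By (10), $0\le\chi(u)\le(1-u)^2/2$, and $\chi(u)\gtrsim1$ for $u\le1/8$. At a regular iterate, every coordinate satisfies

$$u_i^+-u_i=\frac{a(\varphi(u_i)-\gamma_i)}{1-av_i},\qquad |u_i^+/u_i-1|\le2\eta .$$

Let $\tilde u$ lie between $u_i$ and $u_i^+$. If $u_i\ge1/2$, then $|\varphi'|\le4$ on this interval. If $u_i<1/2$, then $|\varphi(\tilde u)-\varphi(u_i)|\lesssim\eta u_i^{1-p}\lesssim\eta\varphi(u_i)$. We may assume that $\eta$ was fixed small enough that, in both cases,

$$|\varphi(\tilde u)-\varphi(u_i)|\le\tfrac18\big(|\varphi(u_i)|+|\gamma_i|\big).$$

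Hence $\varphi(\tilde u)(\varphi(u_i)-\gamma_i)\ge\frac14\varphi(u_i)^2-\frac34\gamma_i^2$. The mean value theorem gives

$$\chi(u_i^+)-\chi(u_i)\le a\big(-\tfrac18\varphi(u_i)^2+2\gamma_i^2\big).\tag{20}$$

Keep $J$ fixed, and follow $X=\sum_{i\in J}\chi(u_i)$ from the start. The set $J$ is disjoint from $I$ at all times up to $t$. For $i\in J$ there are two cases.

- If $w_i\le8\Lambda$, then (10) gives $\varphi(u_i)^2\gtrsim\Lambda^{2p-2}\chi(u_i)$.
- If $w_i>8\Lambda$, then $|h_i|>6\Lambda$ and $\chi(u_i)\le1/2$. By Lemma 1(i), there are $O(Z/\Lambda)$ such coordinates.

Sum (20) over $J$ and use Lemma 2(i). For a constant $c_2\in(0,c_0]$ and $\mu=c_2\Lambda^{2p-2}$, we obtain

$$X^+\le(1-\mu a)X+O\big(a(Q+Z)/\Lambda\big).$$

Let $Y=X+K_3E/\Lambda$, where the constant $K_3$ is large enough that (16) absorbs the last term. Then $Y_0\lesssim1$, and for $l<t$,

$$Y_{l+1}\le(1-\mu a_l)Y_l+O\Big(a_l\Psi_l+\frac{a_l\nu_l^2}\Lambda\Big),\qquad\Psi_l=\sum_{j\in S}\psi\Big(\frac{|z_j^*|}{\Lambda\varepsilon_l}\Big).\tag{21}$$

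Since $\nu_{l+1}^2-\nu_l^2\ge a_l\nu_l^2$, the noise terms in (21) contribute $O(\nu_t^2/\Lambda)=O(K)$ in total.

We bound the contribution of the terms $\Psi_l$ in two ways. First, $\Psi_l\le k_p$, so the contraction in (21) limits their contribution to $O(k_p/\mu)=O(\Lambda^{2(1-p)}k_p)$. Second, we have $a_l\le2\log(\varepsilon_l/\varepsilon_{l+1})$ and $\varepsilon_l/\varepsilon_{l+1}\le2$, so

$$\sum_la_l\Psi_l\le4k\int_0^\infty\psi(\tau)\frac{d\tau}\tau\le\frac{8k}{1-p}.$$

By (7), $Y_t\lesssim K$. Each $i\in J$ has $u_i<1/8$ at time $t$, so $|J|\lesssim X_t\lesssim K$. ∎

*Proof of Theorem 1* Let $\varepsilon_*=\delta/(\Lambda\sqrt K)$, so that $\delta/n\le\varepsilon_*\le R$. Let $t_*$ be the first index with $\varepsilon_t\le\varepsilon_*$. We show by induction on $t\le t_*$ that $x^t$ is admissible, that $f(x^t)\le f(x^0)$, and that $x^t$ is regular if $t<t_*$.

Suppose that the earlier iterates are regular. Then $\varepsilon_t\ge\varepsilon_*/2$, so $\nu_t^2\le4\Lambda K$ by (8), and Lemma 4 applies. If $C$ is large, $r/2$ exceeds the bound on $|J|$ in that lemma by at least one. Hence $|\mathcal O_t|\lesssim K$.

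At most $H_t/\Lambda\lesssim K$ columns have $U_j>5$. Thus $|F_t|\lesssim K$, and $|F_t|\le r/2$ for large $C$. We also have $U_j\ge1/2$, by Lemma 3 or by the initial values. So $x^t$ is admissible. Lemma 1 now gives $Z_t\lesssim\Lambda K$ and

$$\|z^t-z^*\|=\varepsilon_t\|[h]\|\lesssim\varepsilon_t\,\Lambda\sqrt K.\tag{22}$$

Suppose that $t<t_*$. Since $f(x^t)\le f(x^0)\le4nR^p$ and $\varepsilon_t>\delta/n$, the bound on $\rho$ in (8) gives $\vartheta\le1/2$. Lemma 2(iii) then gives $Q\lesssim\Lambda K$. Since $n\ge C\Lambda K$, for large $C$ we have

$$\sqrt Q+\sqrt\Lambda\le\eta\sqrt n/4.$$

Recall that $v=q+\omega/\xi$, and that at least $n$ entries of $\xi$ equal one. It follows that

$$\tfrac14\sqrt n\le\|v\|\le2\sqrt n,\qquad e^Tv>0 .$$

These bounds have three consequences.

- We have $\|v\|>\vartheta$, so the algorithm does not stop at $x^t$.
- We have $\beta/(2\sqrt n)\le a\le2/\sqrt n$, so $x^t$ is regular.
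- By concavity, $f(x^{t+1})-f(x^t)\le-ap\,\varepsilon_t^p\,(\|v\|^2+\vartheta e^Tv)\le0$.

This completes the induction.

The lower bound on $a$ gives $\varepsilon_t\le R\exp(-\beta t/(4\sqrt n))$ for $t\le t_*$. This proves the bound on the number of iterations, and (22) at $t=t_*$ gives an error of $O(\delta)$.

If $\zeta=0$ and $\rho=\infty$, then $\delta$ may be taken arbitrarily small, so (22) holds for all $t$. For large $C$, its right side, including the hidden constant, is at most $n\varepsilon_t$. ∎

The scales $\varepsilon_t$ can be computed along with the iterates. So $t_*$ is determined by $\delta$, $\Lambda$ and any $K$ that satisfies (7).

## 5 Gaussian Measurements and the Comparison with $L_1$

In this section $M$ has independent standard normal entries. We use the following bound [8, Theorem II.13]. If $a\ge a'$, then with probability at least $1-2\exp(-\tau^2/2)$, all singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+\tau$ of $\sqrt a$.

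**Lemma 5** *For every $\alpha\in(0,1]$ there is $c>0$ with the following property. Fix $S$ with $(1+\alpha)|S|\le m\le n/3$. With probability at least $1-4\exp(-\alpha^2m/1024)$, the matrix $M$ has least singular value at least $\sqrt n/5$ and is $(S,r,\Lambda,\kappa)$-conditioned with*

$$r=\Big\lfloor\frac{cm}{\log(n/m)}\Big\rfloor,\qquad\Lambda=\frac{1024\,n}{\alpha^2m},\qquad\kappa=\frac{2^{18}}{\alpha^2}.$$

*Proof* For small $c$, there are at most $\exp(\alpha^2m/1024)$ sets $T$ to consider, and each has $|T|\le(1-\alpha/4)m$. Apply the singular value bound to $M_T$ and $M_{T^c}^T$ with $\tau=\alpha\sqrt m/16$, and take a union bound.

With the stated probability, the singular values of every $M_T$ lie in $[\alpha\sqrt m/16,\,3\sqrt m]$, and those of every $M_{T^c}^T$ lie in $[\sqrt n/5,\,2\sqrt n]$. A null vector satisfies $M_Tz_T=-M_{T^c}z_{T^c}$, which gives (5). A vector $s=M^T\lambda$ satisfies $\|s_T\|^2\le225(m/n)\|s_{T^c}\|^2$, which gives (6). ∎

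For noisy data, take $\zeta$ to be the least-norm solution of $M\zeta=b-Mz^*$. Then

$$\sqrt\Lambda\,\|\zeta\|\le\frac{160}{\alpha}\cdot\frac{\|b-Mz^*\|}{\sqrt m}.$$

So in both corollaries below, Theorem 1 allows an error that is a constant multiple of the normalized measurement noise.

**Corollary 1** *For every $p\in(0,1)$ there is $C_p$ such that the following holds when $C_pk\log(n/k)\le m\le n/3$ and $1\le k\le m$. With probability at least $1-4\exp(-m/1024)$, Theorem 1 applies simultaneously to all nonzero $k$-sparse signals.*

*Proof* Use Lemma 5 with $\alpha=1$ and $S=\emptyset$. Then $M$ is $(S,r-k,\Lambda,\kappa)$-conditioned for every $S$ with $|S|\le k$. For large $C_p$, the choice $K=k/(1-p)$ satisfies (7) with $r-k$ in place of $r$. ∎

In this range, with high probability, every $k$-sparse signal is the unique global minimizer of (1) for its exact measurements [4]. So the algorithm finds the global minimizer, although every vertex is a local one.

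Now let

$$\ell(z^*)=\max_{\lambda>0}\big|\{j:\lambda<|z_j^*|\le2\lambda\}\big|.$$

**Corollary 2** *For every $\alpha\in(0,1]$ and $p_0\in(0,1)$ there is $c>0$ with the following property. Let $p\in[p_0,1)$, and fix $S$ of size $k$ with $(1+\alpha)k\le m\le n/3$. With probability at least $1-4\exp(-\alpha^2m/1024)$, Theorem 1 applies to every signal with support $S$ and*

$$\ell(z^*)\le c\,(1-p)\Big(\frac mn\Big)^{2(1-p)}\frac{m}{\log(n/m)}.\tag{23}$$

*In particular, for $p=1-1/(2\log(n/m))$ it suffices that $\ell(z^*)\le c'm/\log^2(n/m)$, where $c'>0$ depends only on $\alpha$.*

*Proof* Summing $\psi$ over dyadic intervals gives

$$k_p\le\ell(z^*)\sum_{l\ge0}\big(2^{-l}+2^{-l(1-p)}\big)\le\frac{4\,\ell(z^*)}{1-p}.$$

Take the parameters of Lemma 5 and $K=\Lambda^{2(1-p)}k_p$. By (23), $K$ is at most $4c(1024/\alpha^2)^2\,m/\log(n/m)$. This gives (7) when $c$ is small.

For the particular value of $p$, we have $p\ge1/2$ and $(m/n)^{2(1-p)}=\exp(-1)$. ∎

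The success of $L_1$ minimization depends only on the support and signs of $z^*$. For a fixed signal with $k\to\infty$ and $k/n\to0$, it requires $(2-o(1))\,k\log(n/k)$ Gaussian measurements [2, 10].

*Example 2* Let the nonzero magnitudes be $2^{-Bj/k}$ for $j=1,\dots,k$, with arbitrary signs. Then $\ell(z^*)\le\lceil k/B\rceil$. Take $m=\lceil(1+\alpha)k\rceil\le n/3$.

Suppose first that $k=\lfloor\sqrt n\rfloor$ and that $B$ is a large multiple of $\log^2n$. With the particular $p$ of Corollary 2, the algorithm recovers the signal with high probability from these $m$ measurements. $L_1$ minimization needs about $k\log n$.

Suppose instead that $k/n$ is a small positive constant and that $p=1/2$, as in the experiments of [14]. Then (23) holds when $B$ is a large constant. So a bounded ratio between the largest and smallest magnitudes already allows $(1+\alpha)k$ measurements.

We close with the limits of these results.

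- They concern the split form (2). General nonnegative systems are not covered.
- For finite $\rho$, they concern the iterate $x^{t_*}$, and not the later point at which the stopping test is met.
- The constants are not optimized, so they do not predict the recovery rates at the dimensions tested in [14].
- No advantage over $L_1$ is claimed when all nonzero magnitudes are equal.
- Of the other two ensembles in [14], sparse binary matrices are not covered. For $\pm1$ matrices with $m/n$ below a small constant, the proof of Corollary 1 goes through with other constants, using [19, Theorem 5.39] for the singular values.

## References

1. F. Alvarez, J. Bolte and O. Brahic, "Hessian Riemannian gradient flows in convex programming", *SIAM J. Control Optim.*, 43 (2004), 477–501.
2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data", *Information and Inference*, 3 (2014), 224–294.
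3. W. Bian, X. Chen and Y. Ye, "Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization", *Mathematical Programming*, 149 (2015), 301–327.
4. R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing", *Inverse Problems*, 24 (2008), 035020.
5. L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery", *IEEE Trans. Signal Processing*, 62 (2014), 3754–3767.
6. I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery", *Comm. Pure Appl. Math.*, 63 (2010), 1–38.
7. M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property", *IEEE Trans. Inform. Theory*, 56 (2010), 4395–4401.
8. K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces", in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, (2001), 317–366.
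9. D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing", *IEEE Trans. Inform. Theory*, 59 (2013), 7434–7464.
10. D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension", *J. Amer. Math. Soc.*, 22 (2009), 1–53.
11. P. Dvurechensky, M. Staudigl and C. A. Uribe, "Generalized self-concordant Hessian-barrier algorithms", arXiv:1911.01522, (2019).
12. A. K. Fletcher, S. Rangan and V. K. Goyal, "On-off random access channels: a compressed sensing framework", arXiv:0903.1022, (2009).
13. S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$", *Appl. Comput. Harmon. Anal.*, 26 (2009), 395–407.
14. D. Ge, X. Jiang and Y. Ye, "A note on the complexity of $L_p$ minimization", *Mathematical Programming*, 129 (2011), 285–299.
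15. G. Haeser, H. Liu and Y. Ye, "Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary", *Mathematical Programming*, 178 (2019), 263–299.
16. Y. Hu, X. Hu and X. Yang, "On convergence of iterative thresholding algorithms to approximate sparse solution for composite nonconvex optimization", *Mathematical Programming*, (2025).
17. M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm", *IEEE Trans. Inform. Theory*, 61 (2015), 5116–5128.
18. B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection", *IEEE Trans. Signal Processing*, 47 (1999), 187–200.
19. R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices", in *Compressed Sensing: Theory and Applications*, Cambridge University Press, (2012), 210–268.
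20. T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP", *IEEE Trans. Inform. Theory*, 57 (2011), 6215–6221.
21. L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?", *IEEE Trans. Inform. Theory*, 63 (2017), 6896–6935.
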